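# Popularity Signals in Trial-Offer Markets with Dynamic Rankings: Convergence and the Exact Set of Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies trial-offer markets in which products are re-ranked as purchases accumulate. Consumers follow a multinomial logit with position bias, and the social signal is the market share raised to a power $0\le r<1$. Market shares are known to converge when the ranking is static. We prove almost sure convergence for every policy that sorts products by fixed positive multiples of their purchase counts, up to a bounded error, whenever no share is very small. This class contains the popularity ranking and all static rankings. Qualities and visibilities are arbitrary positive numbers, so visibility need not decrease down the list. The ranking eventually splits into blocks whose order is fixed, although products inside a block may exchange positions forever. We determine exactly which limits have positive probability and bound the rate of convergence. The characterisation needs no genericity assumption, and it changes at $r=1/2$. For the popularity ranking with strictly decreasing visibilities, it gives a necessary and sufficient condition for predictability.

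**Keywords.** Social influence, ranking policies, nonlinear Pólya urns, stochastic approximation, rank-based particle systems.

## 1 Introduction

In a trial-offer (T-O) market, a consumer samples a product and then decides whether to buy it. What she samples depends on past sales in two ways. The platform displays a popularity signal, and it often moves popular products to more visible positions. Both mechanisms were used in the MusicLab experiment [16], where independent copies of one market produced different outcomes.

Maldonado, Van Hentenryck, Berbeglia and Berbeglia [13] analysed the first mechanism. In their model, the next purchase is product $i$ with probability proportional to $v_{\sigma(i)}q_i\phi_i^r$. Here $\phi_i$ is its market share, $q_i$ its quality, and $v_{\sigma(i)}$ the visibility of its position. Their main result (Theorem 5.3) states that, if $0<r<1$ and the ranking $\sigma$ is static, the shares converge almost surely to

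$$\phi_i^*=\frac{(v_{\sigma(i)}q_i)^{1/(1-r)}}{\sum_j (v_{\sigma(j)}q_j)^{1/(1-r)}}.\tag{1}$$

They examine the popularity ranking by simulation only. That ranking makes the drift discontinuous whenever two products are tied. Ties cannot be ignored, because visibility rises at the bottom of the MusicLab list [9, 13], and such a rise can hold products together.

This paper extends the theorem to *score rankings*, which sort products by weighted purchase counts (Definition 3.1). For $0\le r<1$, its contributions are as follows.

1. **Convergence.** Under every score ranking, the shares converge almost surely. The ranking eventually respects a fixed ordered partition of the products. The error is $O(t^{-1/2}\log t)$ for $r\le 1/2$ and $O(t^{r-1})$ for $r>1/2$.

2. **The exact set of limits.** Each block of a partition has an explicit speed. The limits with positive probability are exactly those of the partitions in which no group can outrun its own block and the speeds decrease from block to block. The decrease must be strict if $r\le1/2$, and may be weak if $r>1/2$.

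3. **Predictability.** Suppose $v_1>\dots>v_n$ and $q_1\ge\dots\ge q_n$. The popularity ranking has a deterministic limit if and only if $q_k/v_k$ is nonincreasing in $k$ (for $r\le1/2$), or strictly decreasing in $k$ (for $r>1/2$).

The first two items form Theorem 5.5, which contains (1) as a special case.

Section 2 reviews related work and Section 3 defines the model. Section 4 recasts the market as a particle system, and Section 5 proves the main theorem. Section 6 treats predictability, Section 7 gives an extension, and Section 8 concludes. Two proofs are deferred to the appendices.

## 2 Related Work

The choice model comes from Krumme et al. [9] and [13]. Zhu, Cheung and Xie [18] reproved the theorem of [13] through mirror descent and extended it to two classes of heterogeneous consumers. Their theorems also keep positions fixed, and they study dynamic rankings empirically.

With a static ranking, the market is a nonlinear Pólya urn; Gottfried and Grosskinsky [7] give a general account. For identical products, Khanin and Khanin [8] found the rates of convergence, and showed that the leader changes only finitely often when $r>1/2$. Our threshold has the same source, namely the convergence of $\sum_t t^{-2r}$. The change of variables in Section 4 is suggested by Rubin's exponential embedding (see [7]). That embedding makes the products independent, a property that is lost when the ranking moves.

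The closest work on moving rankings is by Analytis, Gelastopoulos and Stojic [1]. Their increments depend on the ranking alone, which corresponds to $r=0$. Under a reinforcement assumption they prove that the ranking converges, and they characterise the terminal rankings. We allow a popularity signal, need no reinforcement assumption, and cover markets whose ranking never converges.

Our cohesion condition is a weighted, non-strict form of the stability condition for rank-based diffusions; see Pal and Pitman [14] and Reygner [17]. The particles there are interchangeable, so their speeds are deterministic. Here the products differ in quality, and the blocks and their speeds are random.

The rescaled market is a stochastic subgradient method, and Proposition 5.2 is of the same kind as the convergence theorem of Davis et al. [4]. Such theorems do not say which critical points are reached. The saddle-avoidance results of [2, 5] assume weak convexity or regularity, which our potential generally lacks, and avoidance can fail under bounded noise [11]. Example 6.3 shows that, in our model, the answer depends on $r$.

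Three of our tools are borrowed: the Lovász extension [12], the order-preserving weighted fusion penalty [3], and the use of uniform escape probabilities to exclude limits [15].

## 3 The Trial-Offer Model

The products form the set $N=\{1,\dots,n\}$, with $n\ge2$. Product $i$ has quality $q_i>0$ and appeal $a_i>0$, and position $k$ has visibility $v_k>0$. We fix $0\le r<1$. A ranking $\sigma$ puts product $i$ in position $\sigma(i)$.

Time counts purchases. The count vector $d^t$ starts at $d^0=a$, and the shares are $\phi_i^t=d_i^t/\sum_jd_j^t$. The counts and the rankings $\sigma_t$ are adapted to a filtration $(\mathcal F_t)$. As in [13, Lemma 3.1], the next purchase is product $i$, whose count then rises by one, with conditional probability

$$\frac{v_{\sigma_t(i)}q_i(d_i^t)^r}{W_t},\qquad W_t=\sum_jv_{\sigma_t(j)}q_j(d_j^t)^r.$$

Put

$$\delta=\frac1{2n}\left(\frac{v_{\min}q_{\min}}{v_{\max}q_{\max}}\right)^{1/(1-r)}.$$

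A time $t\ge1$ is *regular* if all shares are at least $\delta$.

**Definition 3.1.** A policy is a *score ranking* with weights $b_i>0$ and tolerance $D\ge0$ if, at every regular time,

$$b_id_i^t>b_jd_j^t+D\quad\Longrightarrow\quad\sigma_t(i)<\sigma_t(j).$$

The popularity ranking has $b_i=1$. Ties may be broken in any adapted way, and the list may be refreshed only once every $D$ purchases. The weights $b_i=q_i^\alpha$ blend quality and popularity.

A static ranking $\sigma$ is a score ranking with $b_i=\delta^{\sigma(i)}$ and $D=0$. Indeed, at a regular time, $\sigma(j)<\sigma(i)$ gives $b_j\phi_j^t\ge b_j\delta\ge b_i>b_i\phi_i^t$.

From now on the policy is a score ranking.

## 4 Trial-Offer Markets as Rank-Based Particle Systems

We write $\mathbb E_t$ for expectation given $\mathcal F_t$, and $\Delta Y_t=Y_{t+1}-Y_t$. The letters $c,C$ denote positive constants that depend only on the parameters and may change from line to line.

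Two standard facts will be used (see [6, 10]).

- **Lévy's zero-one law.** For any event $F$ in $\sigma(\bigcup_t\mathcal F_t)$, we have $\mathbb P(F\mid\mathcal F_t)\to1$ almost surely on $F$.
- **Martingales with bounded increments.** Such a martingale $M$ converges almost surely where its predictable variation $\langle M\rangle$ stays bounded. Elsewhere, almost surely, $M_t=o(\langle M\rangle_t)$ and $\liminf M_t=-\infty$.

**A change of variables.** Give product $i$ the *mass* $m_i=1/(q_ib_i^{1-r})$, and let $m(S)=\sum_{i\in S}m_i$. Norms, gradients and projections refer to the inner product $\langle x,y\rangle=\sum_im_ix_iy_i$. Define

$$Z_{t,i}=\frac{(b_id_i^t)^{1-r}}{1-r},\qquad \gamma_t=\frac1{W_t},\qquad s_t=\sum_{u<t}\gamma_u,\qquad X_t=\frac{Z_t}{s_t},\qquad \xi_i^\sigma=\frac{v_{\sigma(i)}}{m_i}.$$

For $t\ge1$ we have the deterministic bounds $\gamma_t\asymp t^{-r}$, $s_t\asymp t^{1-r}$ and $\|X_t\|\le C$. The shares are $\phi^t=\Phi(Z_t)=\Phi(X_t)$, where $\Phi(x)$ is the probability vector proportional to $(x_i^{1/(1-r)}/b_i)_i$.

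**Lemma 4.1.** *Almost surely, $Z_t=\sum_{u<t}\gamma_u\xi^{\sigma_u}+o(s_t)$, and all large times are regular.*

*Proof.* A purchase of $i$ raises $Z_{t,i}$ by $b_i^{1-r}(d_i^t)^{-r}\vartheta(d_i^t)$, where $\vartheta(d)=\int_0^1(1+x/d)^{-r}dx$. The function $\vartheta$ is positive and nondecreasing, and $1-r/d\le\vartheta(d)\le1$. Hence

$$\mathbb E_t\Delta Z_{t,i}=\gamma_t\,\xi_i^{\sigma_t}\,\vartheta(d_i^t).$$

The martingale part of $Z_{t,i}$ has bounded increments and predictable variation $O(s_t)$, so it is $o(s_t)$. It follows that $d_i^t\to\infty$ and $\vartheta(d_i^t)\to1$, which proves the first claim.

Consequently, all limit points of $m_iX_{t,i}$ lie in $[v_{\min},v_{\max}]$. Since $\phi_i^t$ is proportional to $(q_im_iX_{t,i})^{1/(1-r)}$, we obtain $\liminf\phi_i^t\ge2\delta$. ∎

Say that $\sigma$ *sorts $x$ up to $\lambda$* if $\sigma(i)<\sigma(j)$ implies $x_i\ge x_j-\lambda$. At a regular time all counts are of order $t$. The formulas above and Definition 3.1 then give three estimates.

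- **(E1)** $\|\Delta Z_t\|\le Ct^{-r}$ and $\mathbb E_t\Delta Z_t=\gamma_t\xi^{\sigma_t}+O(rt^{-1-r})$.
- **(E2)** Each product $i$ is bought with probability at least $c$, and its purchase raises $Z_{t,i}$ by at least $ct^{-r}$.
- **(E3)** $\sigma_t$ sorts $Z_t$ up to $Ct^{-r}$.

**Ordered partitions.** An ordered partition $P=(B_1,\dots,B_k)$ of $N$ has *prefixes* $S_l=B_1\cup\dots\cup B_l$, with $S_0=\emptyset$. A prefix other than $\emptyset$ and $N$ is *proper*. A set $A$ is *compatible* with $P$ if $S_{l-1}\subseteq A\subseteq S_l$ for some $l$.

We say that $P'$ *refines* $P$ if every prefix of $P$ is a prefix of $P'$. A ranking is viewed as an ordered partition into singletons. Let $\Pi_P$ be the orthogonal projection onto the vectors that are constant on each block of $P$.

For a set function $f$ with $f(\emptyset)=0$, put $|f|=\max_S|f(S)|$ and define a vector $f^P$ by

$$f_i^P=\frac{f(S_l)-f(S_{l-1})}{m(B_l)}\qquad(i\in B_l).$$

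If $P'$ refines $P$, then $\Pi_Pf^{P'}=f^P$. If a ranking $\sigma$ lists the products as $i_1,\dots,i_n$, summation by parts gives

$$\langle f^\sigma,x\rangle=\sum_{k<n}f(\{i_1,\dots,i_k\})(x_{i_k}-x_{i_{k+1}})+f(N)x_{i_n}.\tag{2}$$

The *Lovász extension* $\hat f(x)$ is the value of (2) for any $\sigma$ that sorts $x$ exactly. It is positively homogeneous and $C|f|$-Lipschitz.

The set function of the market is

$$g(S)=v_1+\dots+v_{|S|}.$$

It satisfies $g^\sigma=\xi^\sigma$, so $Z_t$ drifts along the gradient of $\hat g$. We write $z^P=g^P$.

The next lemma, proved in Appendix A, smooths $\hat f$. Its gradient is an average of orthogonal projections of $f^\sigma$, simultaneously for all rankings $\sigma$ that nearly sort $x$. This property lets us compute drifts at ties.

**Lemma 4.2.** *For each $\lambda>0$, there are a linear map $f\mapsto f_\lambda\in C^\infty(\mathbb R^n)$ and probability distributions $\mu_{x,\lambda}$ on ordered partitions, independent of $f$, with the following properties.*

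1. *$|f_\lambda-\hat f|\le C|f|\lambda$, $\ |f_\lambda-f_{\lambda'}|\le C|f||\lambda-\lambda'|$, and $\|\nabla^2f_\lambda\|\le C|f|/\lambda$.*
2. *$\nabla f_\lambda(x)=\sum_P\mu_{x,\lambda}(P)f^P$.*
3. *If $\mu_{x,\lambda}(P)>0$, then every ranking that sorts $x$ up to $\lambda$ refines $P$. Moreover, $\|x-\Pi_Px\|\le C\lambda$ and $|\hat f(x)-\langle f^P,x\rangle|\le C|f|\lambda$.*

## 5 Equilibria of Trial-Offer Markets

**Definition 5.1.** The *speed* of the block $B_l$ of $P$ is

$$\nu_l=\frac{g(S_l)-g(S_{l-1})}{m(B_l)},$$

which is the value of $z^P$ on $B_l$. The partition $P$ is *cohesive* if

$$g(S_{l-1}\cup A)-g(S_{l-1})\le\nu_l\,m(A)\qquad\text{for all }l\text{ and all }A\subseteq B_l.$$

It is *admissible* if it is cohesive and

$$\nu_1>\dots>\nu_k\quad\text{when }r\le\tfrac12,\qquad\qquad \nu_1\ge\dots\ge\nu_k\quad\text{when }r>\tfrac12.$$

Cohesion says that no group placed at the top of its block moves faster than the block. The equilibrium associated with $P$ is $\phi^P=\Phi(z^P)$, that is,

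$$\phi_i^P=\frac{(\bar v_iq_i)^{1/(1-r)}}{\sum_j(\bar v_jq_j)^{1/(1-r)}},\qquad \bar v_i=m_i\nu_l\quad(i\in B_l).$$

Thus each block divides the total visibility of its positions in proportion to mass, and its members have equal scores $b_i\phi_i^P$.

Applying cohesion to $A=\{i\}$ and to $A=B_l\setminus\{i\}$ gives

$$v_{|S_{l-1}|+1}\le\bar v_i\le v_{|S_l|}\qquad(i\in B_l).\tag{3}$$

In particular, $\phi_i^P\ge2\delta$ for every cohesive $P$.

Let $\mathcal E_P$ be the event that $\sigma_t$ refines $P$ for all large $t$. The main theorem rests on three results. The first gives convergence.

**Proposition 5.2.** *Almost surely, $X_t$ converges to a point $z$ with $z=z^Q$, where $Q$ lists the level sets of $z$ in decreasing order.*

*Proof.* Let $\mathcal Z$ be the finite set of all vectors $z^P$. Put $\alpha_t=\gamma_t/s_{t+1}\asymp1/t$ and $\lambda_t=t^{-1/2}$. We have $\Delta X_t=(\Delta Z_t-\gamma_tX_t)/s_{t+1}$. So, at a large regular time,

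$$\|\Delta X_t\|\le C/t,\qquad \mathbb E_t\Delta X_t=\alpha_t(\xi^{\sigma_t}-X_t)+O(t^{-2}),$$

and $\sigma_t$ sorts $X_t$ up to $\lambda_t$.

If $\mu_{X_t,\lambda_t}(P)>0$, then $\sigma_t$ refines $P$, so $\Pi_P\xi^{\sigma_t}=z^P$. Therefore

$$\langle z^P-X_t,\xi^{\sigma_t}-X_t\rangle=\|z^P-X_t\|^2+\langle\Pi_PX_t-X_t,\xi^{\sigma_t}-z^P\rangle\ge\operatorname{dist}(X_t,\mathcal Z)^2-C\lambda_t.$$

By Lemma 4.2 and Taylor's formula, the bounded process $Y_t=g_{\lambda_t}(X_t)-\frac12\|X_t\|^2$ satisfies

$$\mathbb E_t\Delta Y_t\ge\alpha_t\operatorname{dist}(X_t,\mathcal Z)^2-Ct^{-3/2}.$$

Sum this from a large time $t_0$ to the first later time that is not regular, and take expectations. Since all large times are regular, $\sum_t\operatorname{dist}(X_t,\mathcal Z)^2/t<\infty$ almost surely.

If the distance exceeds $\epsilon$ at a large time $t$, it exceeds $\epsilon/2$ throughout $[t,(1+c\epsilon)t]$. Hence the distance tends to zero. As $\mathcal Z$ is finite and $\Delta X_t\to0$, the sequence converges to some $z\in\mathcal Z$.

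Finally, $\sigma_t$ eventually refines $Q$ by (E3). Applying $\Pi_Q$ in Lemma 4.1 gives $z=\Pi_Qz=z^Q$. ∎

The second result rules out unstable ties and shows that the blocks stop mixing. It is the hardest step, and it is proved in Appendix B.

**Proposition 5.3.** *Almost surely, $\mathcal E_P$ occurs for some cohesive $P$ with nonincreasing speeds.*

The third result controls the market while its ranking respects a cohesive partition.

**Lemma 5.4.** *Let $P$ be cohesive and $t_0\ge2$. Let $y=\Pi_Py$ be $\mathcal F_{t_0}$-measurable, with $\|y\|\le Ct_0^{1-r}$, and put $U_t=Z_t-s_tz^P-y$. Let $\tau$ be the first time $t\ge t_0$ that is not regular or at which $\sigma_t$ does not refine $P$. If $\beta_t>0$ is nondecreasing and $\sum_t t^{-2r}/\beta_t<\infty$, then*

$$\frac{\|U_t\|^2}{\beta_t}+C\sum_{u\ge t}\frac{u^{-2r}}{\beta_u},$$

*stopped at $\tau$, is a nonnegative supermartingale for $t\ge t_0$.*

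*Proof.* Put $h(S)=g(S)-\sum_{i\in S}m_iz_i^P$. Then $h(N)=0$, and cohesion says that $h\le0$ on the sets compatible with $P$.

For $t_0\le t<\tau$, the vector $h^{\sigma_t}=\xi^{\sigma_t}-z^P$ is orthogonal to the range of $\Pi_P$. By (2) and (E3),

$$\langle U_t,\xi^{\sigma_t}-z^P\rangle=\langle Z_t,h^{\sigma_t}\rangle\le Ct^{-r}.$$

Together with (E1) and $\|U_t\|\le Ct^{1-r}$, this gives $\mathbb E_t\Delta\|U_t\|^2\le Ct^{-2r}$. The claim follows. ∎

We can now prove the main theorem.

**Theorem 5.5.** *Consider a T-O market with $0\le r<1$, positive qualities, appeals and visibilities, and any score ranking.*

*(a) Almost surely, $\mathcal E_P$ occurs for some admissible $P$.*

*(b) For every admissible $P$, almost surely on $\mathcal E_P$ and with a random implied constant,*

$$\|\phi^t-\phi^P\|=\begin{cases}O(t^{-1/2}\log t)&\text{if }r\le1/2,\\ O(t^{r-1})&\text{if }r>1/2.\end{cases}$$

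*(c) For every admissible $P$, we have $\mathbb P(\mathcal E_P)>0$.*

*Hence the shares converge almost surely, and the support of their limit is exactly $\{\phi^P:P\text{ admissible}\}$.*

*Proof.* (a) By Proposition 5.3, it suffices to show that $\mathbb P(\mathcal E_P)=0$ when $r\le1/2$ and $\nu_l=\nu_{l+1}$ for some $l$.

Let $\ell(x)$ be the value of $\Pi_Px$ on $B_l$ minus its value on $B_{l+1}$. Consider a large regular time at which $\sigma_t$ refines $P$. Then $\ell(\xi^{\sigma_t})=0$, so $\mathbb E_t\Delta\ell(Z_t)=O(rt^{-1-r})$, which is summable. By (E2), the conditional variance of $\Delta\ell(Z_t)$ is at least $ct^{-2r}$, which is not summable.

On $\mathcal E_P$, the sequence $\ell(Z_t)$ therefore differs by a convergent sequence from a martingale with bounded increments and infinite variation. So $\liminf\ell(Z_t)=-\infty$. But (E3) gives $\ell(Z_t)\ge-Ct^{-r}$ eventually on $\mathcal E_P$, a contradiction.

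(b) Apply Lemma 5.4 with $y=0$. Take $\beta_t=t^{1-2r}\log^2t$ if $r\le1/2$, and $\beta_t=1$ otherwise. Almost surely on $\mathcal E_P$, we have $\tau=\infty$ for some $t_0$. A nonnegative supermartingale is almost surely bounded, so $\|X_t-z^P\|=O(\sqrt{\beta_t}/s_t)$. The bounds follow because $\Phi$ is smooth near $z^P$.

(c) Let $w$ equal $k-l$ on $B_l$, and put $z'=z^P+\epsilon w$ for a small fixed $\epsilon>0$. Every finite sequence of purchases has positive probability. For each large $t_0$, rounding the counts to the proportions $\Phi(z')$ therefore gives an event of positive probability in $\mathcal F_{t_0}$ on which

$$Z_{t_0}=\zeta z'+O(t_0^{-r}),\qquad \zeta\asymp t_0^{1-r}.$$

Condition on this event, and apply Lemma 5.4 with $y=\zeta z'-s_{t_0}z^P$. Then

$$Z_t=(\zeta+s_t-s_{t_0})z^P+\zeta\epsilon w+U_t,\qquad \zeta+s_t-s_{t_0}\asymp t^{1-r}.$$

Take $\beta_t=t^{2-2r}$ if $r\le1/2$, and $\beta_t=t_0^{2-2r}$ otherwise. By admissibility, the first two terms of $Z_t$ separate consecutive blocks by at least $c\epsilon\sqrt{\beta_t}$.

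Recall that $\phi_i^P\ge2\delta$. So there is $\epsilon'>0$, independent of the large time $t_0$, such that $\|U_t\|^2\le\epsilon'\beta_t$ forces $t$ to be regular and $\sigma_t$ to refine $P$. Thus $\|U_\tau\|^2>\epsilon'\beta_\tau$ whenever $\tau<\infty$.

In both cases the supermartingale starts at $O(1/t_0)$. The maximal inequality bounds the conditional probability of $\tau<\infty$ by $C/(\epsilon't_0)$, which is less than $1$ for large $t_0$. ∎

**Remark 5.6.** Let $\sigma$ be static, with $b_i=\delta^{\sigma(i)}$. By (c), $\sigma$ refines every admissible $P$. The scores $b_i\phi_i^P$ are distinct because $2\delta\le\phi_i^P<1$, so all blocks are singletons. Thus $P=\sigma$, and Theorem 5.5 reduces to (1).

## 6 Market Predictability

Call a market *predictable* if its limiting shares are deterministic. By Theorem 5.5, this is a finite condition on the parameters, and it does not involve the appeals. It takes a simple form when visibility is monotone.

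**Corollary 6.1.** *Let $0\le r<1$, $v_1>\dots>v_n$ and $q_1\ge\dots\ge q_n$. Under the popularity ranking, $\sigma_t$ is almost surely eventually constant.*

*A list $\pi(1),\dots,\pi(n)$ is the final one with positive probability if and only if $v_kq_{\pi(k)}$ is strictly decreasing (for $r\le1/2$) or nonincreasing (for $r>1/2$).*

*The market is predictable if and only if $q_k/v_k$ is nonincreasing (for $r\le1/2$) or strictly decreasing (for $r>1/2$). Its limit is then that of the quality ranking.*

*Proof.* By (3), cohesive partitions consist of singletons. Their speeds are $v_kq_{\pi(k)}$, so the first two claims follow from Theorem 5.5. The identity list is always admissible.

We prove the last claim for $r\le1/2$. For $r>1/2$, the comparisons of speeds and of the ratios $q_k/v_k$ below become weak, and the argument is unchanged.

Suppose that $q_k/v_k<q_{k+1}/v_{k+1}$. Exchanging $k$ and $k+1$ in the identity gives an admissible list. Its limit has $\phi_{k+1}\ge\phi_k$, whereas the limit of the identity has $\phi_k>\phi_{k+1}$. So the market is not predictable.

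Conversely, let $\pi$ be admissible and different from the identity. Let $k$ be the largest index with $\pi(k)>k$, and let $l$ be the next index not fixed by $\pi$. Then $\pi(l)<l$. All indices between $k$ and $l$ are fixed, so $\pi(k)\ge l$ and $\pi(l)\le k$. Hence

$$v_kq_l\ge v_kq_{\pi(k)}>v_lq_{\pi(l)}\ge v_lq_k,$$

which gives $q_k/v_k<q_l/v_l$. ∎

**Example 6.2.** The five-song market of [13, Section 6.1] has

$$q=(0.80,0.72,0.68,0.65,0.60),\qquad v=(0.80,0.75,0.69,0.62,0.58).$$

The list $(4,3,2,1,5)$ has speeds $0.52>0.51>0.4968>0.496>0.348$. For every $0\le r<1$, the popularity ranking therefore leaves the best song in fourth place forever with positive probability.

**Example 6.3.** Take $q=v=(1,\frac12)$ and the popularity ranking. The list $(2,1)$ has speeds $(\frac12,\frac12)$. For $r\le1/2$, the market is predictable. For $1/2<r<1$, the worse product eventually stays first with positive probability, and the shares then tend to $(\frac12,\frac12)$.

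This limit is not a local maximum of the potential $\hat g(x)-\frac12\|x\|^2$. At $x=(\frac12,\frac12)$, the potential increases at rate $1/2$ when $x_1$ is raised.

**Example 6.4.** Take three products of equal quality, $v=(0.6,0.2,0.4)$, $r=1/2$, and the popularity ranking. The admissible partitions are those of the form $(\{i\},\{j,k\})$. The possible limits are therefore the three permutations of $(\frac23,\frac16,\frac16)$. None of them is the equilibrium of a static ranking, so the last two products exchange positions infinitely often.

## 7 Additional Observations on Position Bias

Visibility may depend on which products are displayed above a given one, and not only on their number. Suppose that attention passes product $j$ with probability $\rho_j\in(0,1)$. The factor $v_{\sigma(i)}$ is then replaced by $\prod_{j:\sigma(j)<\sigma(i)}\rho_j$. Put $v_{\max}=1$ and $v_{\min}=\prod_j\rho_j$, and use Definition 5.1 and $\phi^P=\Phi(z^P)$ with

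$$g(S)=1-\prod_{j\in S}\rho_j,\qquad m_i=\frac{1-\rho_i}{q_ib_i^{1-r}}.$$

**Proposition 7.1.** *In this model, for $0\le r<1$ and any score ranking, the shares converge almost surely to $\phi^P$ for some cohesive $P$ with nonincreasing speeds. Every admissible $P$ gives a limit with positive probability.*

*Proof.* The $i$-th coordinate of $g^\sigma$ is again $q_ib_i^{1-r}$ times the visibility of $i$. So Lemma 4.1 and (E1)–(E3) hold with $\xi^\sigma=g^\sigma$. The argument for (3) places $z_i^P/(q_ib_i^{1-r})$ between two visibilities, so $\phi_i^P\ge2\delta$ for cohesive $P$.

Beyond these facts, Proposition 5.2, Lemmas 5.4, B.1 and B.2, and parts (b) and (c) of Theorem 5.5 do not use the form of $g$. Proposition 5.2 and Lemmas B.1 and B.2 give the first claim. Parts (b) and (c) give the second. ∎

This identifies the support when $r>1/2$. For $r\le1/2$, it leaves undecided the partitions in which two consecutive speeds are equal.

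## 8 Discussion and Conclusion

Under a sublinear signal, the market shares converge for every score ranking. What a moving ranking can destroy is the uniqueness of the limit, and Theorem 5.5 lists the outcomes that can occur. With strictly decreasing visibilities, ranking by popularity always ends in the quality order if quality falls strictly faster than visibility at every position. If it falls more slowly at even one position, another order persists with positive probability.

We have not computed the probabilities of the different limits. We have also not treated $r\ge1$ or heterogeneous consumers.

## Appendix A. Proof of Lemma 4.2

Put $\omega=2/\min_im_i$. Let $T_\lambda(y)$ be the minimiser over $p\in\mathbb R^n$ of

$$\tfrac12\|p-y\|^2+\omega\lambda\sum_{i<j}m_im_j|p_i-p_j|.$$

This is a proximal map, so it is nonexpansive. The optimality condition for $p=T_\lambda(y)$ is

$$y_i=p_i+\omega\lambda\sum_jm_j\epsilon_{ij},\tag{4}$$

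where $\epsilon_{ij}=-\epsilon_{ji}\in[-1,1]$, and $\epsilon_{ij}=1$ if $p_i>p_j$. In particular, $\|p-y\|\le C\lambda$.

If $p_i>p_j$, then $\epsilon_{ik}\ge\epsilon_{jk}$ for every $k$, with difference $1$ for $k\in\{i,j\}$. Therefore

$$p_i>p_j\quad\Longrightarrow\quad y_i-y_j>\omega\lambda(m_i+m_j)\ge4\lambda.\tag{5}$$

Let $P(y)$ list the level sets of $p$ in decreasing order. Averaging (4) over a block cancels the terms internal to that block. Hence, on the Borel set $\{y:P(y)=P\}$, the vector $p$ equals $\Pi_Py$ plus a constant vector. On this set, $\hat f(p)=\langle f^P,p\rangle$ equals $\langle f^P,y\rangle$ plus a constant. The Lipschitz function $\hat f\circ T_\lambda$ thus has gradient $f^{P(y)}$ almost everywhere.

Let $u$ be a random vector with a smooth density supported in $[-1,1]^n$. Define

$$f_\lambda(x)=\mathbb E\,\hat f\big(T_\lambda(x+\lambda u)\big),$$

and let $\mu_{x,\lambda}$ be the law of $P(x+\lambda u)$. Property 2 and the first bound of property 1 follow at once. Differentiating the density gives the bound on the Hessian.

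Now suppose $\mu_{x,\lambda}(P)>0$. By (5), $x_i-x_j>2\lambda$ whenever $i$ lies in an earlier block than $j$. So every ranking that sorts $x$ up to $\lambda$ refines $P$. Also, $x$ is within $C\lambda$ of a vector that is constant on the blocks, so $\|x-\Pi_Px\|\le C\lambda$. If $\sigma$ sorts $x$ exactly, then

$$\hat f(x)-\langle f^P,x\rangle=\langle f^\sigma,x-\Pi_Px\rangle.$$

This proves property 3.

Finally, $f_\lambda(x)=\lambda f_1(x/\lambda)$. Hence $\partial_\lambda f_\lambda(x)=\big(f_\lambda(x)-\langle\nabla f_\lambda(x),x\rangle\big)/\lambda$, which is $O(|f|)$ by the bounds already proved. ∎

## Appendix B. Proof of Proposition 5.3

Fix one of the finitely many points $z=z^Q$ of Proposition 5.2, and let $\Omega_z=\{X_t\to z\}$. Put

$$h(S)=g(S)-\sum_{i\in S}m_iz_i.$$

The function $h$ vanishes on the prefixes of $Q$, and $h^P=z^P-z$ whenever $P$ refines $Q$.

Let $\mathcal C$ be the set of partitions $P$ refining $Q$ such that $h=0$ on the prefixes of $P$ and $h\le0$ on the sets compatible with $P$. Every $P\in\mathcal C$ is cohesive and has $z^P=z$, so its speeds are nonincreasing. We show that, almost surely on $\Omega_z$, the event $\mathcal E_P$ occurs for some $P\in\mathcal C$.

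### Drift near the limit

We work at the scale of a single purchase by putting $V_t=t^rZ_t$. At regular times,

$$\Delta V_t=t^r\Delta Z_t+\frac rtV_t+O(1/t)=O(1),$$

and $\sigma_t$ sorts $V_t$ up to $C$.

Let $\Lambda$ be a large constant. Below, $c,C,\theta,\kappa,\eta$ do not depend on $\Lambda$, whereas $c_\Lambda,C_\Lambda$ may. Call a time $t$ *near* if it is regular, $t\ge\Lambda^2$, and $\|X_t-z\|\le\Lambda^{-2}$. Let $\Omega_{z,T}$ be the part of $\Omega_z$ on which all times $t\ge T$ are near. Up to a null set, $\Omega_z=\bigcup_T\Omega_{z,T}$.

At a near time, coordinates of $V_t$ in different blocks of $Q$ are at least $c\Lambda^2$ apart. Write $\mu_t=\mu_{V_t,\Lambda}$. By Lemma 4.2, every $P$ in the support of $\mu_t$ refines $Q$ and is refined by $\sigma_t$.

Let $f$ vanish on the prefixes of $Q$. For such $P$, we have

$$\langle f^P,z\rangle=0,\qquad |\langle f^P,V_t\rangle|\le C|f|t/\Lambda^2,\qquad \langle f^P,\xi^{\sigma_t}\rangle=\langle f^P,z^P\rangle.$$

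Taylor's formula and (E1) therefore give, at near times,

$$\Delta f_\Lambda(V_t)=t^r\langle\nabla f_\Lambda(V_t),\Delta Z_t\rangle+O(|f|/\Lambda),\tag{6}$$

$$\mathbb E_t\Delta f_\Lambda(V_t)=t^r\gamma_t\sum_P\mu_t(P)\langle f^P,z^P-z\rangle+O(|f|/\Lambda).\tag{7}$$

Put $R_t=h_\Lambda(V_t)$, so that $R_t=\hat h(V_t)+O(\Lambda)$. If some $P$ in the support of $\mu_t$ has $z^P=z$, then $h^P=0$. Lemma 4.2 then gives $|R_t|\le K$, for a constant $K=C\Lambda$.

If instead $|R_t|>K$, every term $\langle h^P,z^P-z\rangle=\|z^P-z\|^2$ in (7) is at least $c$. Since $|\Delta R_t|\le C$, there is $\theta>0$ such that, at near times with $|R_t|>K$,

$$\mathbb E_t\Delta R_t\ge c,\qquad \mathbb E_t\exp(-\theta\Delta R_t)\le1-c.\tag{8}$$

### Configurations compatible with convergence

Write $\mathbf 1_A$ for the indicator vector of $A$.

**Lemma B.1.** *There is a constant $K'$ such that, almost surely on $\Omega_z$, we have $|R_t|\le K$ infinitely often and*

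$$\limsup_t\hat h(V_t+L\mathbf 1_A)\le K'\qquad\text{for all }A\subseteq N\text{ and all integers }L\ge1.$$

*Proof.* Since $\hat h(z)=0$, we have $R_t=o(t)$ on $\Omega_z$. If $|R_t|>K$ for all large $t$, then (8) and the martingale strong law give $\liminf R_t/t>0$. This proves the first claim.

Start at a near time $t\ge T$ with $R_t>K+1$. By (8), $\exp(-\theta R)$ is a supermartingale until $R\le K$ or the time is no longer near. On $\Omega_{z,T}$, the process must return to $R\le K$. Hence

$$\mathbb P(\Omega_{z,T}\mid\mathcal F_t)\le\exp(-\theta)\qquad\text{on }\{R_t>K+1\}.\tag{9}$$

Now fix $A$ and $L$, and let $t$ be a large near time. Some sequence of at most $CL$ purchases, determined at time $t$, raises $t^rZ_{t,i}$ by $L+O(1)$ for each $i\in A$ and leaves the other coordinates unchanged. The shares stay above $\delta/2$ along this sequence, so it has probability at least $c^{CL}$. It ends at a time $t'$ with

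$$V_{t'}=(t'/t)^r\big(V_t+L\mathbf 1_A+O(1)\big).$$

Take $K'=K+C\Lambda$ with $C$ large. If $\hat h(V_t+L\mathbf 1_A)>K'$, homogeneity gives $R_{t'}>K+1$. By (9),

$$\mathbb P(\Omega_{z,T}\mid\mathcal F_t)\le1-c^{CL}\big(1-\exp(-\theta)\big).$$

By Lévy's law, this happens only finitely often on $\Omega_{z,T}$. ∎

For $\emptyset\ne S\ne N$, define the gap

$$G_S(x)=\min_{i\in S}x_i-\max_{j\notin S}x_j.$$

**Lemma B.2.** *Almost surely on $\Omega_z$, the following holds. Every sequence of times tending to infinity, along which $R_t$ is bounded below, has a subsequence with these two properties, for some $P\in\mathcal C$:*

- *$\sigma_t$ is constant and refines $P$;*
- *$G_S(V_t)\to\infty$ for every proper prefix $S$ of $P$.*

*Proof.* Pass to a subsequence on which $\sigma_t=\sigma$, and on which each difference of $V_t$ between consecutive products of $\sigma$ either stays bounded or tends to $+\infty$. Cutting $\sigma$ at the divergent differences gives a partition $P$ that refines $Q$.

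The vectors $y_t=\Pi_PV_t$ stay within some distance $M$ of $V_t$. So $\hat h(y_t)$ is bounded below, and Lemma B.1 gives

$$\limsup\hat h(y_t+L\mathbf 1_A)\le K'+CM\qquad\text{for all }A\text{ and }L.$$

Let $A$ be compatible with $P$, and let $S$ be a prefix of $P$. For fixed $L$ and large $t$, formula (2) gives

$$\hat h(y_t+L\mathbf 1_A)=\hat h(y_t)+Lh(A),\qquad \hat h(y_t+L\mathbf 1_{N\setminus S})=\hat h(y_t)-Lh(S).$$

Letting $L\to\infty$ yields $h(A)\le0$ and $h(S)\ge0$. Prefixes are compatible sets, so $h(S)=0$ and $P\in\mathcal C$. ∎

The next lemma is the only one in this appendix that uses the fact that $g(S)$ depends on $|S|$ alone.

**Lemma B.3.** *If a ranking refines both $P\in\mathcal C$ and $P'\in\mathcal C$, then the partition $\bar P$ formed by their common prefixes belongs to $\mathcal C$.*

*Proof.* The prefixes of $P$ and $P'$ together form a chain $T_0\subset T_1\subset\cdots$. The function $h$ vanishes on this chain, and it is nonpositive on the sets between consecutive members.

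Suppose that $T_j$ is not a common prefix, say not a prefix of $P$. Take $i\in T_j\setminus T_{j-1}$ and $i'\in T_{j+1}\setminus T_j$. They lie in one block of $P$, so $z_i=z_{i'}>0$. Exchanging them gives a set compatible with $P$. Hence

$$0\ge h\big((T_j\setminus\{i\})\cup\{i'\}\big)=z_i(m_i-m_{i'}),$$

and $m_i\le m_{i'}$.

Thus, inside a block $B$ of $\bar P$, the masses increase weakly from each piece $T_j\setminus T_{j-1}$ to the next. Also, $z$ is constant on $B$, because $\bar P$ refines $Q$.

Let $S$ be the prefix preceding $B$. Among the sets $A\subseteq B$ of a given size, $h(S\cup A)$ is largest when $m(A)$ is smallest. Such an $A$ can be chosen with $S\cup A$ between two consecutive members of the chain. So $h(S\cup A)\le0$ for all $A\subseteq B$. ∎

### Collisions between blocks

Let $P\in\mathcal C$. Call a time $t$ *$P$-separated* if it is near and $G_S(V_t)>K_1$ for every proper prefix $S$ of $P$. Here $K_1=C\Lambda$ is large enough that, at such a time:

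- every partition in the support of $\mu_t$ refines $P$, and so does $\sigma_t$;
- $\sigma_{t+1}$ refines $P$ if $t+1$ is regular.

Call $t$ a *$P$-collision* if $t-1$ is $P$-separated and $t$ is near but not $P$-separated. We need to know that $R$ is unlikely to be very negative at a collision, however long one waits for it.

**Lemma B.4.** *There is a constant $K_2$ with the following property. Let $t_0$ be $P$-separated, with $R_{t_0}\ge-K$. Let $\tau$ be the first later time that is not $P$-separated. Then*

$$\mathbb P\big(\tau<\infty,\ \tau\text{ is near},\ R_\tau<-K_2\ \big|\ \mathcal F_{t_0}\big)\le\tfrac12.$$

*Proof.* If $\tau$ is near, then $G_S(V_\tau)\le K_1$ for some proper prefix $S$ of $P$. This $S$ is not a prefix of $Q$, since the gaps of $Q$ are at least $c\Lambda^2$. Fix such an $S$. All expectations below are conditional on $\mathcal F_{t_0}$.

Let $\chi$ be the set function equal to $1$ at $S$ and to $0$ elsewhere. It vanishes on the prefixes of $Q$, and $\hat\chi=\max(G_S,0)$. Put $f=\chi-\kappa h$ and $\Gamma_t=f_\Lambda(V_t)$, so that

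$$\Gamma_t=\max\big(G_S(V_t),0\big)-\kappa R_t+O(\Lambda).\tag{10}$$

There are finitely many partitions, so we can choose $\kappa>0$ such that, for every $P'$ refining $Q$,

$$\langle f^{P'},z^{P'}-z\rangle=\langle\chi^{P'},z^{P'}-z\rangle-\kappa\|z^{P'}-z\|^2\le0.$$

By (7), $\mathbb E_t\Delta\Gamma_t\le C/\Lambda$ for $t_0\le t<\tau$. Also $|\Delta\Gamma_t|\le C$.

At these times, $S$ is a prefix of every partition in the support of $\mu_t$. Hence $\langle\nabla f_\Lambda(V_t),\mathbf 1_S\rangle=f(S)=1$, and some $i\in S$ has $m_i(\nabla f_\Lambda(V_t))_i\ge1/n$. By (6) and (E2), a purchase of $i$ raises $\Gamma_t$ by at least $c$. So $\mathbb E_t(\Delta\Gamma_t)^2\ge c$.

Choose $\eta>0$ so small that $\eta\kappa\le\theta/2$, $\eta|\Delta\Gamma_t|\le1$ and, by (8),

$$\mathbb E_t\exp(-\theta\Delta R_t-\eta\Delta\Gamma_t)\le1\qquad\text{when }|R_t|>K.\tag{11}$$

This choice does not depend on $\Lambda$. We may therefore fix $\Lambda$ so large that

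$$\mathbb E_t\exp(-\eta\Delta\Gamma_t)\ge1-C\eta/\Lambda+c\eta^2\ge1+c\eta^2/2.\tag{12}$$

For $t_0\le t<\tau$, formula (2) and $P\in\mathcal C$ give $\hat h(V_t)\le0$. By (10) and the bound on increments, $I_t=\exp(-\eta\Gamma_t)$ is at most $C_\Lambda$ for $t_0\le t\le\tau$. Summing (12) now yields

$$\mathbb E\sum_{t_0\le t<\tau}I_t\le C_\Lambda.$$

Put $J_t=I_t\exp(-\theta R_t)$. For $t_0\le t<\tau$, we have $\mathbb E_t\Delta J_t\le C_\Lambda I_t$. This follows from (11) when $|R_t|>K$, and from the bound on increments otherwise. Since $J_{t_0}\le C_\Lambda$, Fatou's lemma gives

$$\mathbb E[J_\tau;\ \tau<\infty]\le C_\Lambda.$$

If $G_S(V_\tau)\le K_1$ and $R_\tau<-K_2$, then (10) gives $J_\tau\ge c_\Lambda\exp(\theta K_2/2)$. Markov's inequality and a union bound over $S$ prove the lemma for large $K_2$. ∎

### Conclusion of the proof

Call $P\in\mathcal C$ *maximal* if it refines no other member of $\mathcal C$. Two statements hold almost surely on $\Omega_z$.

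*(i) For some maximal $P$, infinitely many $P$-separated times have $R_t\ge-K$.*

Lemmas B.1 and B.2 give this for some member of $\mathcal C$. The property passes to any maximal partition that this member refines.

*(ii) For every maximal $P$, only finitely many $P$-collisions have $R_t\ge-K_2$.*

Otherwise, apply Lemma B.2 to these collisions. It gives $P'\in\mathcal C$ and a ranking that refines both $P$ and $P'$. By Lemma B.3 and maximality, every prefix of $P$ is a prefix of $P'$. All the gaps of $P$ then diverge along a subsequence of collisions, which is impossible.

For a maximal $P$ and an integer $T$, let $F_{P,T}$ be the event that:

- $\Omega_{z,T}$ occurs;
- every $P$-collision after $T$ has $R_t<-K_2$;
- infinitely many times are not $P$-separated.

At each $P$-separated time $t\ge T$ with $R_t\ge-K$, Lemma B.4 gives $\mathbb P(F_{P,T}\mid\mathcal F_t)\le1/2$. By Lévy's law, there are almost surely only finitely many such times on $F_{P,T}$.

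Now take the partition $P$ given by (i). The preceding paragraph shows that no $F_{P,T}$ occurs. By (ii), the first two conditions defining $F_{P,T}$ hold for large $T$, so the third one fails. All large times are therefore $P$-separated, and $\mathcal E_P$ occurs. ∎
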